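# Beyond antichains: the belief sets of logic programs in Nelson's logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fandinno and Fariñas del Cerro introduced a semantics for logic programs, based on Nelson's logic N4, in which contradictory evidence is not believed. It covers both answer sets and stable extensions, and each of these always forms an antichain under inclusion. We show that the belief sets of the common semantics need not form an antichain, and we determine what replaces this property for finite propositional programs. We characterize the families of belief sets of normal programs and prove that recognizing them, when given as explicit lists, is NP-complete. Although belief sets can be nested, there cannot be many of them. A normal program over $n$ atoms has $o(3^n)$ belief sets, and a tight normal program has $O(3^n(\log n)^{3/2}/\sqrt n)$, which is optimal up to the logarithmic factor. In contrast, disjunctive programs express every family of consistent sets of literals with one auxiliary atom that is never believed. No constant number of auxiliary atoms achieves this for normal programs, even if they may be believed and are then projected away. Tight normal programs need $\Theta(\log n)$ of them.

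## 1 Introduction

Logic programs under the answer set semantics (Gelfond and Lifschitz 1991) and abstract argumentation frameworks (AFs) under the stable semantics (Dung 1995) both describe a problem by a family of alternative sets of beliefs. In both cases this family is an *antichain*, that is, it obeys a principle of *incomparability*:

> **IN** *"no alternative set of beliefs is properly contained in another."*

For normal programs, **IN** is the only restriction on a finite family of finite sets of atoms (Cholewiński and Truszczyński 1999). The same is true for AFs with collective attacks (Dvořák et al. 2019). Hence the expressible families are easy to recognize, and allowing disjunction in programs adds no new ones.

Fandinno and Fariñas del Cerro (2022) embedded both formalisms in equilibrium logic (Pearce 1996) over the paraconsistent version N4 of Nelson's (1949) logic. Their semantics rests on two principles. *Non-contradictory inference* (**NC**) prevents a rule from firing on a contradictory premise. The *strengthened closed world assumption* (**CW**) rejects a literal when the evidence for it is missing or contradictory. A model therefore has two layers: the *evidence*, which is minimized, and the *beliefs*, which are reported. It is the beliefs that correspond to answer sets and stable extensions.

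In this paper, we ask whether **IN** survives in the common semantics and, if it does not, which families of belief sets can occur. A program with three rules already violates **IN** (Example 1). For finite propositional programs, we obtain the following results.

- The families expressible by normal programs are characterized by one combinatorial condition (Theorem 1). Deciding it is NP-complete, even for explicitly listed sets of at most three atoms (Theorem 2).
- The belief sets of a normal program are a vanishing fraction of all consistent sets of literals. For tight normal programs, their number exceeds the size of the largest antichain by a factor of at most $O((\log n)^{3/2})$ (Theorem 3).
- With disjunction and one auxiliary atom, every family of consistent sets is expressible (Theorem 4). Disjunctive programs are thus strictly more expressive than normal ones, in contrast with the answer set semantics.

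The study of expressible families, or *signatures*, of argumentation semantics was begun by Dunne et al. (2015). Strass (2015) carried out a related comparison of logic programs and abstract dialectical frameworks. In these works, the signatures of the stable semantics consist of antichains. To our knowledge, the signature of the semantics considered here has not been studied.

On the combinatorial side, the closest result is the two-part Sperner theorem of Kleitman (1965) and Katona (1966). It fixes a two-colouring of a $v$-element set and bounds by $\binom{v}{\lfloor v/2\rfloor}$ the size of a family in which no two nested members differ in only one colour. Belief sets satisfy a condition of this kind, but the colouring changes with the smaller member, so that theorem does not apply.

## 2 Background

This section fixes notation and recalls the semantics of Fandinno and Fariñas del Cerro (2022). All sets of atoms and all programs are finite. Full proofs are given in the appendix.

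### 2.1 Here-and-There Models of Nelson's Logic

Let $At$ be a set of $n$ atoms. A *literal* is an atom $a$ or its strong negation ${\sim}a$. We write $Lit$ for the set of literals and $\bar l$ for the complement of $l$. A set of literals is *consistent* if it contains no complementary pair. There are $3^n$ consistent sets.

An *interpretation* is a pair $\langle H,T\rangle$ with $H\subseteq T\subseteq Lit$, where neither set has to be consistent. It has two worlds $h\le t$, and we put $L_h=H$ and $L_t=T$. Truth and falsity at a world $w$ are defined as follows, where $\neg\varphi$ abbreviates $\varphi\to\bot$.

| formula | $w\models^+$ iff | $w\models^-$ iff |
|---|---|---|
| $a$ | $a\in L_w$ | ${\sim}a\in L_w$ |
| $\bot$ | never | always |
| ${\sim}\varphi$ | $w\models^-\varphi$ | $w\models^+\varphi$ |
| $\varphi\wedge\psi$ | $w\models^+\varphi$ and $w\models^+\psi$ | $w\models^-\varphi$ or $w\models^-\psi$ |
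| $\varphi\vee\psi$ | $w\models^+\varphi$ or $w\models^+\psi$ | $w\models^-\varphi$ and $w\models^-\psi$ |
| $\varphi\to\psi$ | $w'\models^+\varphi$ implies $w'\models^+\psi$, for all $w'\ge w$ | $w\models^+\varphi$ and $w\models^-\psi$ |
| $\mathit{not}\,\varphi$ | $w\models^+\neg\varphi\vee(\varphi\wedge{\sim}\varphi)$ | $w\models^+\varphi$ and $w\not\models^-\varphi$ |

A *model* of a theory makes all its formulas true ($\models^+$) at both worlds. A set $T$ is an *equilibrium model* if $\langle T,T\rangle$ is a model and no $\langle H,T\rangle$ with $H\subsetneq T$ is.

Principle **NC** is expressed by the implication
$$\varphi\Rightarrow\psi\ :=\ (\neg{\sim}\varphi\wedge\varphi)\to\psi .$$
Under **CW**, a formula $\varphi$ is believed when $\neg{\sim}\varphi\wedge\varphi$ is true. The literals believed in $\langle T,T\rangle$ are therefore
$$Bel(T)=\{l\in T\mid \bar l\notin T\}.$$

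### 2.2 Logic Programs and Argumentation Frameworks

A *rule* is a formula
$$\bigvee D\ \Leftarrow\ \bigwedge P\wedge\bigwedge \mathit{not}\,N \tag{1}$$
with $D,P,N\subseteq Lit$ and $\mathit{not}\,N=\{\mathit{not}\,m\mid m\in N\}$. The empty disjunction is $\bot$ and the empty conjunction is ${\sim}\bot$. A *program* is a set of rules. These are the $\mathcal C_{LP}$-programs of Fandinno and Fariñas del Cerro, with strong negation allowed in heads, as it is in their examples and in their translation of attacks.

A rule with $D=\varnothing$ is a *constraint*. A program is *normal* if $|D|\le1$ in every rule. Following the usual terminology (Erdem and Lifschitz 2003), a normal program is *tight* if $Lit$ can be linearly ordered so that, in every rule, the literals of $P$ precede the literal of $D$.

**Definition 1 (Belief set).** A *belief set* of a program $\Pi$ is a set $Bel(T)$, where $T$ is an equilibrium model of $\Pi$. We write $BS(\Pi)$ for the family of belief sets of $\Pi$.

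Rule (1) is *applicable* to a set $E$ if $P\subseteq E$ and $N\cap E=\varnothing$. Its *premises in $T$* are the literals of
$$P\cup\{m,\bar m\mid m\in N\cap T\}.$$
The second part records that, when $\mathit{not}\,m$ holds because of a contradiction, this contradiction must be derived first. Item i) below is essentially the translation $\delta$ of Fandinno and Fariñas del Cerro (2022, Section 5).

**Proposition 1.** *Let $\Pi$ be a program.*

*i) $\langle H,T\rangle$ is a model of $\Pi$ iff every rule of $\Pi$ applicable to $Bel(T)$ satisfies $D\cap T\neq\varnothing$, and also $D\cap H\ne\varnothing$ if its premises in $T$ belong to $H$.*

*ii) The equilibrium models of $\Pi$ form an antichain.*

*iii) If $\Pi$ is normal, then $T$ is an equilibrium model iff (a) every rule applicable to $Bel(T)$ has a head literal in $T$, and (b) $T$ can be enumerated so that each literal is the head of an applicable rule whose premises in $T$ occur earlier.*

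In particular, an equilibrium model of a normal program is determined by its belief set, since it consists of the heads of the applicable rules.

Fandinno and Fariñas del Cerro translate an AF, possibly with collective attacks and evidential supports, into a normal program. The program has a fact for each prima-facie argument, a rule $b\Leftarrow\bigwedge B$ for each support $(B,b)$, and a rule ${\sim}b\Leftarrow\bigwedge B$ for each attack $(B,b)$. They prove that the stable extensions are exactly the sets $E\cap At$, where $E$ is a belief set of this program.

## 3 Belief Sets of Normal Programs

In this section, we show that **IN** fails and we identify the condition that replaces it. We first note that the failure requires default negation.

**Proposition 2.** *If $\Pi$ is a normal program without $\mathit{not}$, then $BS(\Pi)$ is an antichain. If, moreover, its bodies contain only atoms, then $\{E\cap At\mid E\in BS(\Pi)\}$ is also an antichain.*

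**Example 1.** A witness is presumed reliable ($a$). If she is reliable, then the alibi holds ($b$). If the alibi is not established, this counts against her reliability. Let $\Pi_1$ be the tight program
$$a\qquad\qquad b\Leftarrow a\qquad\qquad {\sim}a\Leftarrow \mathit{not}\,b .$$
Its equilibrium models are $\{a,b\}$ and $\{a,{\sim}a\}$. The first is its only answer set. In the second, the evidence for $a$ is contradictory, so **NC** blocks the derivation of $b$, and this makes the third rule applicable. Hence $BS(\Pi_1)=\{\varnothing,\{a,b\}\}$.

### 3.1 A Characterization

The following notion records, for each intended belief set, its evidence and the order in which its beliefs are derived.

**Definition 2 (Justification).** Let $\mathcal F$ be a family of consistent subsets of $Lit$. A *justification* of $\mathcal F$ assigns to each $E\in\mathcal F$ a linear order on $E$ and a set $T_E\subseteq Lit$ with $Bel(T_E)=E$, so that all distinct $E,E'\in\mathcal F$ satisfy:

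> **(J)** if $E'\subseteq T_E$, then $E\setminus E'$ is nonempty and its first literal, in the order of $E$, belongs to $T_{E'}$.

**Theorem 1.** *For a family $\mathcal F$ of consistent subsets of $Lit$, the following are equivalent:*

*i) $\mathcal F=BS(\Pi)$ for some normal program $\Pi$, possibly with atoms outside $At$;*

*ii) $\mathcal F$ has a justification;*

*iii) $\mathcal F=BS(\Pi)$ for some normal program $\Pi$ over $At$ with at most $4n|\mathcal F|+1$ rules.*

*Proof sketch.* If $E'\subseteq T_E$, then the derivation of $T_E$ can be repeated in $T_{E'}$ until it produces a belief of $E$ that $E'$ lacks. This gives (J). Conversely, we derive the literals of $T_E$ in the prescribed order, using rules guarded by $\mathit{not}\,m$ for all $m\notin T_E$. Condition (J) guarantees that every other $T_{E'}$ satisfies these rules. ∎

We call such a family *realizable*. By Theorem 1, auxiliary atoms that are never believed do not make any further family realizable.

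**Corollary 1.** *Every subfamily of a realizable family is realizable. Every antichain of consistent sets is realized by a tight program over the same atoms.*

**Corollary 2.** *Let $E\subsetneq E'$ be members of a family with a justification. Then the first literal of $E'\setminus E$, in the order of $E'$, belongs to $T_E$, and some literal of $E'\setminus E$ does not.*

So the smaller alternative must withhold belief for both of the reasons listed in **CW**. It must have contradictory evidence for one of the missing literals and no evidence for another. In particular, nested belief sets of a normal program differ in at least two literals.

**Example 2 (Ex. 1 continued).** The family $\{\varnothing,\{a\}\}$ is not realizable, although $\{\varnothing,\{a,b\}\}$ is. The belief sets of $k$ disjoint copies of $\Pi_1$ are ordered like the subsets of a $k$-element set. By Corollary 1, every finite partial order is thus the inclusion order of the belief sets of some normal program. By Corollary 2, the longest chain obtainable over $n$ atoms has exactly $\lfloor n/2\rfloor+1$ members.

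Large differences between nested members do not suffice for realizability, because (J) also constrains incomparable members.

**Example 3.** Let $Q$ be a set of at least three atoms and let $\mathcal F=\{Q\}\cup\{\{p\}\mid p\in Q\}$. Suppose that $\mathcal F$ has a justification, and let $q$ be the first atom of $Q$. For each $p\in Q\setminus\{q\}$, Corollary 2 gives $q\in T_{\{p\}}$. Then (J), applied to $E=\{p\}$ and $E'=\{q\}$, gives $p\in T_{\{q\}}$. Hence $Q\subseteq T_{\{q\}}$, which contradicts Corollary 2.

### 3.2 Complexity of Realizability

By Corollary 2, the evidence $T_E$ properly two-colours the hypergraph of differences $E'\setminus E$, where $E'$ ranges over the members that properly contain $E$. This is the source of the following result.

**Theorem 2.** *Deciding whether an explicitly listed family of consistent sets is realizable is NP-complete. It remains so when every member is a set of at most three atoms. It is in P when every member has at most two literals.*

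Unless P = NP, condition (J) therefore cannot be replaced by a property that, like **IN**, can be checked in polynomial time on the family alone.

## 4 The Number of Belief Sets

Principle **IN** also limits the number of alternatives. The largest antichain of consistent sets has $\Theta(3^n/\sqrt n)$ members, and the sets with $\lfloor 2n/3\rfloor$ literals attain this order. We now show that much of this limitation survives the loss of **IN**. We only need the following abstraction of Corollary 2.

**Definition 3 (Split family).** A *split family* on a finite set $V$ is a family $\mathcal G\subseteq 2^V$ in which each member $E$ carries a linear order and a set $U_E\subseteq V\setminus E$, such that all members $E\subsetneq E'$ satisfy:

> **(S1)** the first element of $E'\setminus E$, in the order of $E'$, is not in $U_E$;
>
> **(S2)** some element of $E'\setminus E$ is in $U_E$.

It is *uniform* if all the orders are induced by one linear order on $V$. Its *density* is $|\mathcal G|/2^{|V|}$.

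Let $\rho(v)$ be the largest density of a split family on $v$ elements, and let $\rho_u(v)$ be the largest density of a uniform one.

**Proposition 3.** *As $v\to\infty$, we have $\rho(v)\to0$ and $\rho_u(v)=O((\log v)^{3/2}/\sqrt v)$.*

*Proof sketch.* For the first claim, we pass to intervals of the subset lattice that keep the limiting density. In this way we collect arbitrarily many elements $x_1,\dots,x_j$ such that $x_i\notin U_E$ whenever $E$ omits $x_1,\dots,x_i$. They yield $j+1$ disjoint families of that density.

For the second claim, (S1) makes the elements of $U_E$ point across a boundary, whose average size is bounded by the maximum of a random walk. If $U_E$ is small, then (S2) forces a long stretch of non-members above $E$ on a random chain. Comparing two suitable blocks of $V$, we can charge almost the same amount of boundary to $E$ whatever the size of $U_E$. ∎

**Theorem 3.** *The maximum number of belief sets of a program over $n$ atoms is*

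*i) $o(3^n)$ for normal programs;*

*ii) $O(3^n(\log n)^{3/2}/\sqrt n)$ and $\Omega(3^n/\sqrt n)$ for tight normal programs.*

*If only belief sets consisting of atoms are counted, the same bounds hold with $2^n$ in place of $3^n$.*

## 5 Disjunction and Auxiliary Atoms

Under the answer set semantics, disjunction raises the complexity of reasoning but leaves the signature unchanged. Here it removes all restrictions on the signature.

**Theorem 4.** *Every family $\mathcal F$ of consistent subsets of $Lit$ equals $BS(\Pi)$ for a program $\Pi$ of disjunctive facts, possibly of exponential size, with one atom outside $At$. This atom can be omitted if $n-|E|$ is even for all $E\in\mathcal F$, but it cannot be omitted in general.*

In particular, a disjunctive program over $n$ atoms can have $(3^n+1)/2$ belief sets, so Theorem 3 does not extend to disjunctive programs.

Normal programs gain nothing from atoms that are never believed, but we may also let auxiliary atoms be believed and then hide them. Say that $\Pi$ *realizes $\mathcal F$ by projection* if $\mathcal F=\{E\cap Lit\mid E\in BS(\Pi)\}$.

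**Corollary 3.** *The least number of auxiliary atoms that suffices to realize by projection every family of consistent sets over $n$ atoms*

*i) is at most $1$ for disjunctive programs;*

*ii) tends to infinity with $n$, and is $O(\log n)$, for normal programs;*

*iii) is $\Theta(\log n)$ for tight normal programs.*

## 6 Discussion

Fandinno and Fariñas del Cerro propose to regard their programs and AFs as two notations for one formalism. Our results show how far this view extends when formalisms are compared by the families of sets of atoms that they express. Normal programs without $\mathit{not}$ express exactly the antichains, as frameworks with collective attacks do. Adding $\mathit{not}$ gives the strictly larger class of Theorem 1, and adding disjunction gives all families. None of this conflicts with their conservative extension theorem, which concerns consistent equilibrium models. Indeed, by Corollary 2, a belief set of a normal program that lies properly inside another always comes from an inconsistent model.

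Two different features of the semantics are at work. The loss of **IN** comes from hiding contradictory evidence, and Example 1 is unchanged if $\mathit{not}$ is replaced by the intuitionistic negation $\neg$. The restrictions in Theorems 1 and 3, however, depend on $\mathit{not}$, which cannot tell missing evidence from contradictory evidence at world $t$. If $\neg$ were allowed, any nonempty antichain $\mathcal T$ of sets of literals would be the family of equilibrium models of the rules $l\Leftarrow\bigwedge_{m\notin T}\neg m$ with $l\in T\in\mathcal T$. The construction in Theorem 4 would then need no disjunction.

## 7 Conclusion and future work

We have determined which families of belief sets are expressible by finite programs under **NC** and **CW**. For normal programs, antichains are replaced by justified families. These may have any inclusion order and are NP-complete to recognize, but they are still sparse.

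Our counting bounds are not exact. We do not know whether the logarithmic factor in Theorem 3 is needed. For programs that are not tight, we have proved no rate of decay, and this leaves a gap in Corollary 3 ii). The sharpest form of the question is whether a normal program over $n$ atoms can have more than $\binom{n}{\lfloor n/2\rfloor}$ belief sets consisting of atoms. A negative answer would extend Sperner's (1928) theorem to a class that contains long chains.

## Proofs of results

**Proof of Proposition 1.** i) Let $B$ be the body of rule (1). The formula $\neg{\sim}B\wedge B$ is true at $w$ iff every conjunct of $B$ is true at $w$ and false at no $w'\ge w$.

For $l\in P$, this means that $l\in L_w$ and $\bar l\notin T$. A conjunct $\mathit{not}\,m$ is true at $w$ iff $m\notin T$ or $\{m,\bar m\}\subseteq L_w$, and in both cases it is false at no $w'\geq w$. Hence $\neg{\sim}B\wedge B$ is true at $w$ iff the rule is applicable to $Bel(T)$ and its premises in $T$ belong to $L_w$. For $w=t$, the condition on premises follows from applicability. This proves i).

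ii) Let $T\subsetneq T'$ be equilibrium models. Take a rule applicable to $Bel(T')$ whose premises in $T'$ belong to $T$. Then $P\subseteq Bel(T)$, and every $m\in N\cap T$ has $\bar m\in T$. So the rule is applicable to $Bel(T)$, and $D$ meets $T$. By i), $\langle T,T'\rangle$ is a model, a contradiction.

iii) By i), condition (a) says that $\langle T,T\rangle$ is a model. Given (a), $\langle H,T\rangle$ is a model iff $H$ contains the head of every applicable rule whose premises in $T$ belong to $H$. The least such $H$ is obtained by applying these rules one at a time, and it equals $T$ iff (b) holds. ∎

**Proof of Proposition 2.** Let $T$ and $T'$ be equilibrium models with $Bel(T)\subseteq Bel(T')$. For the second claim, assume only that $Bel(T)\cap At\subseteq Bel(T')$. In either case, every rule applicable to $Bel(T)$ is applicable to $Bel(T')$. By Proposition 1 iii) we get $T\subseteq T'$, and by ii) we get $T=T'$. ∎

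**Proof of Theorem 1.** Clearly iii) implies i).

*i) implies ii).* For $E\in\mathcal F$, let $T_E$ be the equilibrium model with belief set $E$. Enumerate it as $l_1,\dots,l_k$ according to Proposition 1 iii), and give $E$ the induced order. Let $E'\neq E$ be a member with $E'\subseteq T_E$. Let $p$ be the least index with $l_p\in E\setminus E'$, or $p=k$ if there is none.

We show by induction that $l_i\in T_{E'}$ for all $i\le p$. Take the rule that derives $l_i$. It satisfies
$$P\subseteq E\cap\{l_1,\dots,l_{i-1}\}\subseteq E'.$$
Suppose that $m\in N\cap E'$. Then $m\in T_E$, so $m$ and $\bar m$ are premises and occur before $l_i$. By the induction hypothesis both lie in $T_{E'}$, which contradicts $m\in Bel(T_{E'})$. The rule is thus applicable to $E'$, and $l_i\in T_{E'}$.

If $E\subseteq E'$, we have just shown that $T_E\subseteq T_{E'}$. Any $m\in E'\setminus E$ lies in $T_E\setminus Bel(T_E)$, so $\bar m\in T_E\subseteq T_{E'}$. This contradicts $m\in Bel(T_{E'})$. Hence $E\setminus E'$ is nonempty, its first literal is $l_p$, and (J) holds. Finally, replacing each $T_E$ by $T_E\cap Lit$ preserves both (J) and $Bel(T_E)=E$.

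*ii) implies iii).* If $\mathcal F=\varnothing$, take the constraint with empty body. Otherwise, for each member $E=\{l_1<\dots<l_k\}$, put $N_E=Lit\setminus T_E$ and include the rules
$$l_i\ \Leftarrow\ l_1\wedge\dots\wedge l_{i-1}\wedge\bigwedge\mathit{not}\,N_E\qquad(1\le i\le k),\tag{2}$$
$$m\ \Leftarrow\ \bigwedge E\wedge\bigwedge\mathit{not}\,N_E\qquad(m\in T_E\setminus E).\tag{3}$$

We also add constraints. Enumerate $Lit$ as $m_1,\dots,m_{2n}$ and let $M_i=\{m_1,\dots,m_i\}$. For each $E\in\mathcal F$ and each $i$, let $X$ be the symmetric difference of $E\cap M_i$ and $\{m_i\}$. If no member of $\mathcal F$ intersects $M_i$ exactly in $X$, include
$$\bot\Leftarrow\bigwedge X\wedge\bigwedge\mathit{not}\,(M_i\setminus X).$$
The program has at most $4n|\mathcal F|$ rules.

No constraint is applicable to a member of $\mathcal F$. If $Z\notin\mathcal F$, choose a member that agrees with $Z$ on the longest possible initial segment of the enumeration. Their first disagreement yields a constraint applicable to $Z$. Hence $BS(\Pi)\subseteq\mathcal F$.

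Conversely, let $E'\in\mathcal F$. We check the conditions of Proposition 1 iii) for $T_{E'}$. The rules (2) and (3) of $E'$ are applicable to $E'$ and have their heads in $T_{E'}$. Their premises are just their positive bodies, since $N_{E'}\cap T_{E'}=\varnothing$. This gives (b).

For (a), suppose that a rule of some $E\ne E'$ is applicable to $E'$. Then $E'\cap N_E=\varnothing$, that is, $E'\subseteq T_E$. By (J) we have $E\not\subseteq E'$, so the rule has the form (2) with $l_1,\dots,l_{i-1}\in E'$. Either $l_i\in E'$, or $l_i$ is the first literal of $E\setminus E'$. In both cases $l_i\in T_{E'}$. ∎

**Proof of Corollary 1.** A justification restricts to every subfamily. For an antichain, take $T_E=E$ and order all members by one linear order on $Lit$. Then (J) holds vacuously. The program constructed above has no rules of the form (3), and its rules (2) respect the order, so it is tight. ∎

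**Proof of Corollary 2.** Since $E\subseteq E'\subseteq T_{E'}$, the first claim is (J) with the roles of $E$ and $E'$ exchanged. If the second claim failed, then $E'\subseteq T_E$, and (J) would give $E\setminus E'\neq\varnothing$. ∎

**Proof of Theorem 2.** By Theorem 1, we may take $At$ to be the set of atoms occurring in the input. A justification then has polynomial size and can be checked in polynomial time, so the problem is in NP.

Let $\mathcal H$ be an antichain of nonempty consistent sets. We claim that $\{\varnothing\}\cup\mathcal H$ is realizable iff there is a set $C\subseteq At$ such that every $E\in\mathcal H$ has a literal whose atom is in $C$ and a literal whose atom is not.

Given a justification, $T_\varnothing$ has the form $\{a,{\sim}a\mid a\in C\}$, and Corollary 2 shows that $C$ is as required. Conversely, given $C$, define $T_\varnothing$ in this way. For $E\in\mathcal H$, put $T_E=E$ and let the order of $E$ begin with a literal whose atom is in $C$. The inclusion $E'\subseteq T_E$ holds for distinct members only when $E'=\varnothing$, and in that case (J) is satisfied. This proves the claim.

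Two-colourability of hypergraphs whose edges have at most three vertices is NP-complete (Lovász 1973; Garey and Johnson 1979, problem SP4). We may assume that all edges are nonempty. Deleting an edge that contains another edge does not affect two-colourability, so the claim gives NP-hardness.

Finally, suppose that all members have at most two literals. If the family is an antichain, it is realizable. If two nested members differ in one literal, it is not. In the remaining case, it consists of $\varnothing$ and sets of two literals, and the claim reduces the problem to testing whether a graph on $At$ is bipartite. ∎

### Auxiliary results for Proposition 3

For $X\subseteq Y\subseteq V$, the *restriction* of a split family $\mathcal G$ to $[X,Y]$ is the family
$$\{E\setminus X\mid E\in\mathcal G,\ X\subseteq E\subseteq Y\}$$
on $Y\setminus X$, with the induced orders and the sets $U_E\cap Y$. It is again split, and it is uniform if $\mathcal G$ is. Fixing one element in the two possible ways gives two restrictions whose densities average to that of $\mathcal G$. Hence $\rho$ and $\rho_u$ are non-increasing.

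The next proof uses the standard device of passing to substructures of limiting density.

**Lemma 1.** *$\rho(v)\to0$ as $v\to\infty$.*

*Proof.* Let $\alpha=\lim\rho(v)$ and suppose that $\alpha>0$. Call distinct elements $x_1,\dots,x_j$ a *spine* of a split family if, for each $i$, we have $x_i\notin U_E$ for every member $E$ that contains none of $x_1,\dots,x_i$. We prove the following claim by induction on $j$:

> There is a sequence of split families with spines of length $j$, whose ground sets grow to infinity and whose densities tend to $\alpha$.

For $j=0$, this is the definition of $\alpha$. Suppose that we have such a sequence for some $j$. For a family $\mathcal G$ in it, put $V'=V\setminus\{x_1,\dots,x_j\}$. For $S\subseteq\{x_1,\dots,x_j\}$, let $\mathcal G_S$ be the restriction to $[S,S\cup V']$. These $2^j$ restrictions have densities at most $\rho(|V'|)$, which tends to $\alpha$, and their average also tends to $\alpha$. Therefore
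$$\text{the density of each }\mathcal G_S\text{ tends to }\alpha.\tag{4}$$

Fix $m\ge1$. Choose a uniformly random $m$-element set $R\subseteq V'$, and then a uniformly random $X\subseteq V'\setminus R$. Let $d$ be the density of the restriction of $\mathcal G$ to $[X,\,X\cup R\cup\{x_1,\dots,x_j\}]$. Then $d\le\rho(m)$ always holds, and $\mathbb E[d]$ is the density of $\mathcal G$.

Let $A$ be the event $X\cup R\in\mathcal G_\varnothing$. Given its size, $X\cup R$ is a uniformly random subset of $V'$. Its size has the law $m+\mathrm{Bin}(|V'|-m,1/2)$, whose total variation distance from $\mathrm{Bin}(|V'|,1/2)$ tends to $0$ as $|V'|\to\infty$. By (4), $\Pr[A]\to\alpha$ along the sequence. Hence
$$\mathbb E[\rho(m)-d\mid A]\ \le\ \frac{\mathbb E[\rho(m)-d]}{\Pr[A]}\ \longrightarrow\ \frac{\rho(m)-\alpha}{\alpha}.$$
So, for some $\mathcal G$, some outcome in $A$ satisfies
$$\rho(m)-\frac{\rho(m)-\alpha}{\alpha}-\frac1m\ \le\ d\ \le\ \rho(m).$$

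The corresponding restriction is a split family on $R\cup\{x_1,\dots,x_j\}$. It has the spine $x_1,\dots,x_j$, and $R$ is one of its members. Let $x_{j+1}$ be the first element in the order of $R$. A member $E$ that omits $x_1,\dots,x_{j+1}$ is a proper subset of $R$, and the first element of $R\setminus E$ is $x_{j+1}$. By (S1), $x_{j+1}\notin U_E$, so the spine has been extended. As $m\to\infty$, both bounds on $d$ tend to $\alpha$. This proves the claim for $j+1$.

Now take any $j$ and put $S_i=\{x_{i+1},\dots,x_j\}$ for $0\le i\le j$. Suppose that some $Z$ belongs to both $\mathcal G_{S_i}$ and $\mathcal G_{S_k}$, with $k<i$. The members $E=Z\cup S_i$ and $E'=Z\cup S_k$ are nested and differ in $x_{k+1},\dots,x_i$. Since $E$ omits $x_1,\dots,x_i$, none of these elements is in $U_E$, which contradicts (S2). The $j+1$ families $\mathcal G_{S_i}$ are thus pairwise disjoint, and (4) gives $(j+1)\alpha\le1$. As $j$ is arbitrary, this contradicts $\alpha>0$. ∎

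In the next two lemmas, $\mathcal G$ is a uniform split family on $V=\{1,\dots,v\}$ with its natural order, $s$ is a positive integer, and a *block* is a set of $s^2$ consecutive elements.

For $W\subseteq V$ and $0\le z\le v$, let $f_z(W)=1$ if some member $E\supseteq W$ agrees with $W$ on $\{1,\dots,z\}$, and let $f_z(W)=0$ otherwise. Note that $f_z(W)$ is non-increasing in $z$. For a block $I$, define
$$b_I(W)=\bigl|\{z\in I\setminus W\ :\ f_z(W)=1\text{ and }f_z(W\cup\{z\})=0\}\bigr|.$$

**Lemma 2.** *If $W\setminus I$ is fixed and $W\cap I$ is uniformly random, then $\mathbb E[b_I(W)]\le2s+1$.*

*Proof.* Put $\chi_z(W)=1$ if $z\notin W$, and $\chi_z(W)=-1$ otherwise. Fix $z\in I$ and a pair of sets $W\not\ni z$ and $W'=W\cup\{z\}$. Write $c=f_z(W)$ and $c'=f_z(W')$. By definition, $f_{z-1}(W)=\max(c,c')$ and $f_{z-1}(W')=c'$. The sum of $\chi_zf_z+f_{z-1}-f_z$ over the pair is therefore
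$$(c-c')+(\max(c,c')-c)=\max(c,c')-c'.$$
This equals $1$ if $c=1$ and $c'=0$, and it equals $0$ otherwise. Averaging over the pairs and summing over $z$ gives
$$\mathbb E[b_I]=\mathbb E\Bigl[\sum_{z\in I}\chi_zf_z\Bigr]+\mathbb E\Bigl[\sum_{z\in I}(f_{z-1}-f_z)\Bigr].$$

The second sum telescopes and is at most $1$. Since $f_z(W)$ is non-increasing in $z$, the first sum is always a partial sum of the simple random walk with steps $(\chi_z)_{z\in I}$. By Doob's (1953) $L^2$ maximal inequality, the square of the largest absolute partial sum has expectation at most $4s^2$. So the first expectation is at most $2s$. ∎

Let $I$ and $J$ be blocks with $I$ entirely before $J$. Call a member $E$ *balanced* for $(I,J)$ if
$$|U_E\cap J|+s\ \le\ 2\,(|U_E\cap I|+s).$$
The next proof counts members on a random chain, a method due to Lubell (1966).

**Lemma 3.** *The members balanced for $(I,J)$ have density $O(1/s)$, with an absolute constant.*

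*Proof.* By Chebyshev's inequality, the sets $E$ with $|E\cap J|>3s^2/4$ have density at most $4/s^2$. Call the remaining balanced members *good*. For a good $E$, put
$$\ell(E)=\Bigl\lceil \frac{s^2}{8(|U_E\cap J|+s)}\Bigr\rceil ,$$
so that $1\le\ell(E)\le s$ and $\ell(E)-1\le s^2/4$.

Choose a uniformly random $W_0\subseteq V\setminus J$ and, independently, a uniformly random ordering of $J$. For $0\le i\le s^2$, let $W_i$ consist of $W_0$ and the first $i$ elements in that ordering. Call an index $i$ *good* if $W_i$ is a good member. Call it *isolated* if, in addition, none of the next $\ell(W_i)-1$ elements lies in $U_{W_i}$.

Given that $W_i=E$ is good, each of these elements is uniform on a set of at least $s^2/4$ elements. The probability that one of them lies in $U_E$ is thus at most
$$\frac{(\ell(E)-1)\,|U_E\cap J|}{s^2/4}\le\frac12 .$$
Consequently,
$$\Pr[i\text{ is good}]\le2\Pr[i\text{ is isolated}].\tag{5}$$

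Let $i$ be isolated, and write $E=W_i$ and $\ell=\ell(E)$. By (S2), none of $W_{i+1},\dots,W_{i+\ell-1}$ is a member. So the ranges $\{i,\dots,i+\ell-1\}$ of different isolated indices are disjoint.

Suppose also that $W_{i'}$ is a member for some $i'>i$. This holds for all isolated indices except at most one, and then $i'\ge i+\ell$. Take $k$ in the range of $i$ and $z\in U_E\cap I$, so that $z\notin W_k$. We have $f_z(W_k)=1$, because $W_{i'}$ contains $W_k$ and differs from it only inside $J$. We also have $f_z(W_k\cup\{z\})=0$. Otherwise there would be a member $E'\supsetneq E$ such that $z$ is the first element of $E'\setminus E$, contrary to (S1). Hence $b_I(W_k)\ge|U_E\cap I|$. Since $E$ is balanced,
$$\sum_{k=i}^{i+\ell-1}\bigl(b_I(W_k)+s\bigr)\ \ge\ \frac{\ell}{2}\,(|U_E\cap J|+s)\ \ge\ \frac{s^2}{16}.\tag{6}$$

Partition the integers into *windows* of $s$ consecutive values. The ranges of the isolated indices in one window lie within a fixed set of $2s$ consecutive indices. For each $k$, the set $W_k\cap I$ is uniform and independent of $W_k\setminus I$, so Lemma 2 gives $\mathbb E[b_I(W_k)+s]\le3s+1$. By (6), the expected number of isolated indices in a window is at most
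$$1+\frac{16}{s^2}\cdot2s\,(3s+1)\le129 .$$
By (5), the expected number of good indices in a window is at most $258$.

Let $p_i=\binom{s^2}{i}2^{-s^2}$, with $p_i=0$ outside $0\le i\le s^2$. The density of the good members is
$$\sum_i p_i\Pr[i\text{ is good}]\ \le\ 258\sum_{\text{windows }K}\ \max_{i\in K}p_i .$$
The sequence $p_i$ is unimodal and bounded by $1/s$. A window containing a mode and its two neighbours contribute at most $3/s$ to the last sum. On any other window, the maximum is at most the average of $p_i$ over the adjacent window nearer to that mode. These averages add up to at most $1/s$. The density of the good members is therefore at most $1032/s$. ∎

**Proof of Proposition 3.** The first claim is Lemma 1. For the second, let $v$ be large and put $j=\lceil\log_2v\rceil$ and $s=\lfloor\sqrt{v/j}\rfloor$. Take disjoint blocks $I_1,\dots,I_j$ in increasing order.

If a member $E$ were balanced for no pair $(I_k,I_{k+1})$, then
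$$s^2+s\ \ge\ |U_E\cap I_j|+s\ >\ 2^{j-1}(|U_E\cap I_1|+s)\ \ge\ \frac v2\,s .$$
This is false for large $v$, since $s\le\sqrt v$. So every member is balanced for one of these $j-1$ pairs. By Lemma 3, the density is $O(j/s)=O((\log v)^{3/2}/\sqrt v)$. ∎

**Proof of Theorem 3.** Let $\Pi$ be normal, and justify $BS(\Pi)$ by its equilibrium models $T_E$, as in the proof of Theorem 1. For a consistent set $Y$ and $X\subseteq Y$, consider the family
$$\{E\setminus X\mid E\in BS(\Pi),\ X\subseteq E\subseteq Y\}$$
on $Y\setminus X$, with the induced orders and the sets $Y\setminus T_E$. By Corollary 2, it is split.

If $\Pi$ is tight, we may instead use the linear order that witnesses tightness, and the family is then uniform. To check (S1), let $E\subsetneq E'$ be belief sets and let $z$ be the first literal of $E'\setminus E$. Some rule with head $z$ is applicable to $E'$. Its positive body lies in $E'$ and precedes $z$, so it lies in $E$. Its set $N$ is disjoint from $E'$, and hence from $E$. The rule is thus applicable to $E$, and $z\in T_E$.

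Taking $X=\varnothing$ and $Y=At$, Proposition 3 gives the upper bounds for belief sets consisting of atoms.

For arbitrary belief sets, choose $X$ and $Y$ at random, treating each atom $a$ independently. With probability $1/3$ each, put $a$ or ${\sim}a$ in $Y\setminus X$. With probability $1/6$ each, put $a$ or ${\sim}a$ in $X$. A uniformly random set between $X$ and $Y$ then contains $a$, contains ${\sim}a$, or contains neither, with probability $1/3$ each. So it is uniform among all consistent sets.

The size of $Y\setminus X$ has the law $\mathrm{Bin}(n,2/3)$. By Chebyshev's inequality, it is smaller than $n/2$ with probability at most $8/n$. Hence
$$|BS(\Pi)|/3^n\ \le\ \rho(\lceil n/2\rceil)+8/n ,$$
with $\rho_u$ in place of $\rho$ if $\Pi$ is tight. Proposition 3 now gives the upper bounds.

For the lower bounds, apply Corollary 1 to the $\binom nk2^k$ consistent sets of size $k=\lfloor2n/3\rfloor$, and to the sets of $\lfloor n/2\rfloor$ atoms. By Stirling's formula, these antichains have $\Theta(3^n/\sqrt n)$ and $\Theta(2^n/\sqrt n)$ members, respectively. ∎

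**Proof of Theorem 4.** Let $q$ be a new atom. For $E\in\mathcal F$, exactly $u=n-|E|$ atoms of $At$ do not occur in $E$. Form $T_E$ by adding to $E$ both literals of $\lfloor u/2\rfloor$ of these atoms. If $u$ is odd, also add $q$ and ${\sim}q$. Then $Bel(T_E)=E$, so the sets $T_E$ are distinct.

If $u$ is even, then $T_E$ consists of $n$ literals of $Lit$. If $u$ is odd, it consists of $n-1$ literals of $Lit$ together with $q$ and ${\sim}q$. Two sets of the same kind have equal size, and neither kind can contain the other. So the sets $T_E$ form an antichain.

Let $\Pi$ contain the fact $\bigvee K$ for every set $K$ of literals that meets all the sets $T_E$. A set $H$ meets every such $K$ iff it contains some $T_E$, since otherwise the complement of $H$ is one of the sets $K$. By Proposition 1 i), the equilibrium models are the minimal sets with this property, and these are exactly the sets $T_E$. If $u$ is always even, the same construction works without $q$.

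Finally, let $At=\{a\}$. The only set with beliefs $\{a\}$ is $\{a\}$, and the only sets with no beliefs are $\varnothing$ and $\{a,{\sim}a\}$. Both are comparable with $\{a\}$. By Proposition 1 ii), no program over $At$ has the family of belief sets $\{\varnothing,\{a\}\}$. ∎

**Proof of Corollary 3.** Item i) follows from Theorem 4. For the upper bounds in ii) and iii), take $\lceil\log_2(n+1)\rceil$ auxiliary atoms. Extend each member $E$ by the binary representation of $|E|$, writing a digit $1$ as an atom and a digit $0$ as its strong negation. The result is an antichain of consistent sets, so Corollary 1 applies.

For the lower bounds, suppose that a program with $k$ auxiliary atoms realizes by projection the family of all $3^n$ consistent sets. Its belief sets are then a fraction at least $3^{-k}$ of the consistent sets over $n+k$ atoms. By Theorem 3, this fraction tends to $0$ as $n\to\infty$ for normal programs, so $k\to\infty$. For tight normal programs it is $O(n^{-1/3})$, so $k=\Omega(\log n)$. ∎
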